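# Optimal Regret for Gaussian Process Bandits with Changing Decision Sets via Blockwise Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization is often run while the feasible points change and the objective drifts. We study Gaussian process bandits on $[0,1]^d$, $d\ge2$, with round-specific decision sets, a Matérn-$\nu$ or squared-exponential prior, and Markov drift of rate $\epsilon\ge0$. We determine the optimal Bayesian regret up to logarithmic factors. For adaptive non-anticipating sets it is $T^{1-a}+T\epsilon^{\min\{a,1/4\}}$ with $a=\nu/(2\nu+d)$. For oblivious sets, $1/4$ becomes $1/3$ and $\nu$ becomes $\max\{\nu,2\nu-2\}$. In the oblivious case, the standard information-gain bound is therefore polynomially loose for every finite $\nu>2$, even without drift. One algorithm attains both rates. It treats within-block drift and fine spatial detail as misspecification, and we show that oblivious sets pay for this misspecification only at second order.

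## 1. Introduction

Recommendation, sensor selection and online hyperparameter tuning are commonly modeled as Gaussian process (GP) bandits (Srinivas et al. 2010). In these applications, the user or the operating condition restricts which points can be chosen in a round (Krause and Ong 2011). The objective also changes over time. Bogunovic et al. (2016) describe this change by
$$f_1=g_1,\qquad f_{t+1}=\sqrt{1-\epsilon}\,f_t+\sqrt\epsilon\,g_{t+1},\tag{1}$$
where the $g_t$ are independent draws from the prior. A learner who chooses $x_t$ from a set $\mathcal A_t$ has Bayesian dynamic regret
$$\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal A_t}f_t(x)-f_t(x_t)\Big].$$

Without drift, upper-confidence methods have regret $\widetilde O(\sqrt{T\gamma_T})$ under changing contexts, where $\gamma_T$ is the maximum information gain (Krause and Ong 2011). With the Matérn rate of Vakili et al. (2021), this is $\widetilde O(T^{(\nu+d)/(2\nu+d)})$. On a fixed domain the bound is loose, and $\widetilde O(\sqrt T)$ is attainable for sufficiently smooth priors (Scarlett 2018, Iwazaki 2025, Takeno and Iwazaki 2026). Those proofs use the concentration of the queries around a single maximizer, which fails when the sets change.

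With drift and a fixed domain, Bogunovic et al. (2016) ask for the largest $\alpha$ such that regret $\widetilde O(T\epsilon^\alpha)$ is attainable. For the squared-exponential kernel they show $1/6\le\alpha\le1$. Mandl and Kekkonen (2026) raise $1/6$ to $1/4$ and show that their information-gain estimate is sharp.

We ask both questions for changing decision sets: is the information-gain rate the true Bayesian rate, and what is the best drift exponent?

**Our contributions.** We answer both questions for every smoothness and every $d\ge2$.

The starting point is the reduction of Hu et al. (2026) for linear bandits. They freeze the model at the start of each block, regard later drift as misspecification, and keep the round-specific benchmark. In model (1), the drift over $n$ rounds has size $\sqrt{n\epsilon}$. For a very smooth prior, this suggests per-round regret $n^{-1/2}+\sqrt{n\epsilon}$, which is $\epsilon^{1/4}$ at the best $n$.

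If $\mathcal A_t$ is fixed in advance, the misspecification costs much less than its size. The maximizer $\hat x$ of the frozen function $f_\tau$ over $\mathcal A_t$ satisfies
$$\mathbb Ef_t(\hat x)=(1-\epsilon)^{(t-\tau)/2}\,\mathbb E\max_{\mathcal A_t}f_t .$$
The tradeoff becomes $n^{-1/2}+n\epsilon$, which gives $\epsilon^{1/3}$. The same effect occurs in space. Detail at scale $h$ has height $h^\nu$ and slope $h^{\nu-1}$, and ignoring it costs at most the square of the slope.

Let $T_0=\min\{T,\lceil1/\epsilon\rceil\}$ and $\bar\nu=\max\{\nu,2\nu-2\}$, and define
$$\Delta_{\rm ad}=\max\big\{T_0^{-\nu/(2\nu+d)},\,\epsilon^{1/4}\big\},\qquad \Delta_{\rm ob}=\max\big\{T_0^{-\bar\nu/(2\bar\nu+d)},\,\epsilon^{1/3}\big\}.\tag{2}$$
Our results cover two settings.

- **Adaptive non-anticipating sets.** The optimal regret is $\widetilde\Theta(T\Delta_{\rm ad})$ (Theorem 1 and Proposition 1). The lower bound needs only two actions per round.
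- **Oblivious sets.** The optimal regret is $\widetilde\Theta(T\Delta_{\rm ob})$ (Theorem 2 and Proposition 2). The same algorithm attains it without being told that the sets are oblivious.

For $d=2$, the rates for common kernels are as follows.

| Kernel | Adaptive sets | Oblivious sets |
|---|---|---|
| Matérn-1/2 | $T^{5/6}+T\epsilon^{1/6}$ | $T^{5/6}+T\epsilon^{1/6}$ |
| Matérn-3/2 | $T^{7/10}+T\epsilon^{1/4}$ | $T^{7/10}+T\epsilon^{3/10}$ |
| Matérn-5/2 | $T^{9/14}+T\epsilon^{1/4}$ | $T^{5/8}+T\epsilon^{1/3}$ |
| Squared exponential | $T^{1/2}+T\epsilon^{1/4}$ | $T^{1/2}+T\epsilon^{1/3}$ |

**Related work and positioning.** The adaptive upper bound agrees with the information-gain rates quoted above. To our knowledge, the new results are the oblivious rate for changing sets, the two matching lower bounds, and the simultaneous guarantee.

Exploring only to learn a compressed target is an idea from satisficing Thompson sampling (Russo and Van Roy 2022). Liu et al. (2023) and Min and Russo (2023) use related ideas under non-stationarity. Our algorithm is an upper-confidence version whose target has one block length for each spatial scale.

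The lower bounds use bump functions, as in Scarlett et al. (2017), whose worst-case bound does not imply a Bayesian one. They also use the conflict between low regret and learning a slope, as in Rusmevichientong and Tsitsiklis (2010) and Keskin and Zeevi (2014). The perturbation in Lemma 7 is familiar from work on near-maxima of Gaussian fields (Chatterjee 2014).

**Organization.** Section 2 sets up the model. Sections 3 and 4 treat adaptive and oblivious sets, and Section 5 concludes. The appendices contain technical lemmas and full proofs of the lower bounds.

## 2. Problem Setting

Let $\mathcal X=[0,1]^d$ with $d\ge2$. In round $t$ the learner sees a nonempty compact set $\mathcal A_t\subseteq\mathcal X$, chooses $x_t\in\mathcal A_t$, and observes $y_t=f_t(x_t)+\xi_t$. We write $\rho=\sqrt{1-\epsilon}$ and $G_t(x)=\max_{\mathcal A_t}f_t-f_t(x)$.

**Assumption 1 (Prior and noise).** The functions follow (1) with $\epsilon\in[0,1]$. The $g_t$ are independent centered stationary GPs on $\mathbb R^d$ with covariance
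$$k(z)=\mathbb E\exp\big(-\|z\|^2/(2U)\big).$$
For the Matérn kernel with lengthscale $\ell$, $U$ is Gamma with shape $\nu>0$ and rate $\nu/\ell^2$. For the squared-exponential kernel, $U=\ell^2$ and we put $\nu=\infty$. The $\xi_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the $g_t$. The learner knows $k,\sigma,\epsilon,T$.

**Assumption 2 (Decision sets).** An *adaptive non-anticipating* environment chooses $\mathcal A_t$ as a measurable function of past actions, past observations and an independent random seed. An *oblivious* environment fixes the whole sequence beforehand and reveals one set per round.

*Histories.* Let $\mathcal H_{t-1}$ be generated by $y_1,\dots,y_{t-1}$ and the seeds of both parties, so that $\mathcal A_t$ and $x_t$ are $\mathcal H_{t-1}$-measurable. Given $\mathcal H_{t-1}$, the functions are jointly Gaussian, and their law is given by the usual formulas for the fixed design $x_1,\dots,x_{t-1}$. Put $\mu_t=\mathbb E[f_t\mid\mathcal H_{t-1}]$.

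*Conventions.* Constants $c,C>0$ depend only on $d,\nu,\ell,\sigma$. Put $L=\log^2(3T_0)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide constants and constant powers of $L$. We write $\|\cdot\|_k$ for the reproducing kernel Hilbert space norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. When $\nu=\infty$, we read $\nu/(2\nu+d)=1/2$, $d/\nu=0$, $1^\nu=1$, and $h^\nu=0$ for $h<1$.

*Scale notation.* Let $h_j=2^{-j}$. Define the events $\mathcal E_0=\{U\ge\ell^2\}$ and $\mathcal E_j=\{\ell^2h_j^2\le U<\ell^2h_{j-1}^2\}$ for $j\ge1$, and put
$$k_j(z)=\mathbb E\big[e^{-\|z\|^2/(2U)}\mathbf 1_{\mathcal E_j}\big].$$
Since $k=\sum_jk_j$, we may write $f_t=\sum_jf_t^{(j)}$, where the components are independent and follow (1) with kernels $k_j$.

**Definition 1.** An *anchor* is a finite-dimensional vector $Z$ of linear functionals of these components. Put $\bar f_t=\mathbb E[f_t\mid Z,\mathcal H_{t-1}]$. The *width* and *misspecification level* of $Z$ are
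$$w_t^Z(x)=\operatorname{Var}\big(\bar f_t(x)\mid\mathcal H_{t-1}\big)^{1/2},\qquad M_t(Z)=\mathbb E\Big[\max_{\mathcal A_t}f_t-\max_{\mathcal A_t}\bar f_t\,\Big|\,\mathcal H_{t-1}\Big].$$

The learner never observes $Z$. Both quantities are determined by its data, the current set and the prior covariances. Jensen's inequality gives $M_t(Z)\ge0$.

## 3. GP Bandits with Adaptive Non-Anticipating Decision Sets

*Algorithmic idea.* The learner keeps the exact posterior mean, but its exploration bonus counts only the uncertainty that knowledge of the anchor would remove. It begins with a small anchor and changes to a larger one if the accumulated misspecification becomes too large.

Cut the horizon into epochs of $T_0$ rounds, the last possibly shorter. For an epoch $\mathcal I$ and a pair $(\eta,q)$, put
$$\Delta=\max\{T_0^{-\eta/(2\eta+d)},\epsilon^{1/(q+2)}\},\qquad J=\max\{j:h_j^\eta\ge\Delta\},\qquad n_j=\Big\lceil\frac{(\Delta/h_j^\eta)^q}{\epsilon}\Big\rceil,$$
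with $n_j=\infty$ if $\epsilon=0$. For each $j\le J$, cut $\mathcal I$ into blocks of $n_j$ rounds and cut $\mathcal X$ into cubes of side $h_j$. The anchor lists the Taylor coefficients of $f^{(j)}_\tau$ of total degree less than $L$, for every $j\le J$, every block start $\tau$, and every cube center.

Let $Z_{\rm ad}$ be the anchor for $(\eta,q)=(\nu,2)$, and let $Z_{\rm ob}$ be the anchor for $(\bar\nu,1)$. Their values of $\Delta$ are those in (2).

> **Algorithm 1 (Anchored UCB).** For each epoch $\mathcal I$, form $Z_{\rm ob}$ and $Z_{\rm ad}$ and set $B=0$. For each $t\in\mathcal I$:
> 1. Observe $\mathcal A_t$ and add $M_t(Z_{\rm ob})$ to $B$.
> 2. Set $Z=Z_{\rm ob}$ if $B\le T_0\Delta_{\rm ad}$, and $Z=Z_{\rm ad}$ otherwise.
> 3. Play $x_t\in\arg\max_{x\in\mathcal A_t}\{\mu_t(x)+\sqrt L\,w_t^Z(x)\}$ and observe $y_t$.

No observations are discarded between epochs. Lemma 1 bounds the regret in terms of the misspecification level and the dimension of the anchor.

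**Lemma 1.** *In any round in which Step 3 uses the anchor $Z$,*
$$\mathbb E[G_t(x_t)\mid\mathcal H_{t-1}]\le M_t(Z)+\sqrt L\,w_t^Z(x_t)+C/T_0 .$$
*For any anchor $Z$ and any policy, $\sum_{t\in\mathcal I}w_t^Z(x_t)^2\le CL\dim Z$ almost surely.*

*Proof.* Condition on $\mathcal H_{t-1}$. The process $X=\bar f_t-\mu_t$ is centered Gaussian with standard deviation $w=w_t^Z$, and its covariance is dominated by the prior covariance.

Take a grid of mesh $T_0^{-p}$ for a large constant $p$. By Lemma 4(a) and Dudley's inequality, rounding to the grid changes $X$ by at most $CT_0^{-2}$ in expected supremum norm, and changes $w$ by at most $CT_0^{-2}$. At each grid point, $\mathbb E(X-\sqrt Lw)_+\le e^{-L/2}$. Summing over the $CT_0^{pd}$ grid points gives $\mathbb E\sup(X-\sqrt Lw)\le C/T_0$. Hence
$$\mathbb E\big[\max_{\mathcal A_t}\bar f_t\mid\mathcal H_{t-1}\big]\le\mu_t(x_t)+\sqrt L\,w(x_t)+C/T_0 .$$
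The first claim follows because $\mu_t(x_t)=\mathbb E[f_t(x_t)\mid\mathcal H_{t-1}]$.

For the second claim, condition on the history before $\mathcal I$. After an affine change of variables, $Z$ is standard Gaussian of dimension $N\le\dim Z$. Let $\Sigma_t=\operatorname{Cov}(Z\mid\mathcal H_t)$. Gaussian conditioning gives
$$\frac{\det\Sigma_{t-1}}{\det\Sigma_t}=\frac{\operatorname{Var}(y_t\mid\mathcal H_{t-1})}{\operatorname{Var}(y_t\mid Z,\mathcal H_{t-1})}\ge1+\frac{w_t^Z(x_t)^2}{1+\sigma^2}.$$
For a fixed design, the centered observations of the epoch equal $\Phi Z+\zeta$. Here the rows of $\Phi$ have norm at most one, and $\zeta$ is independent of $Z$ with covariance at least $\sigma^2I$. The final precision matrix of $Z$ is therefore at most $(1+T_0/\sigma^2)I$. Taking logarithms, telescoping, and using $w_t^Z\le1$ proves the claim. ∎

Fix a round $t$ and one of the two anchors. For $j\le J$, let $\tau_j$ be the start of the scale-$j$ block containing $t$, and put $\rho_j=\rho^{t-\tau_j}$. Put $\rho_j=0$ for $j>J$, and $s_j^2=1-\rho_j^2$ for all $j$. The frozen model is
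$$\tilde f_t=\sum_{j\le J}\rho_jf^{(j)}_{\tau_j}.$$
Let $P_t$ be the same sum with each component replaced by its piecewise Taylor polynomial. It is a linear function of the anchor. Since $h_J^{-d}\le\Delta^{-d/\eta}\le T_0$, Lemma 4(c) gives
$$\mathbb E\|\tilde f_t-P_t\|_\infty\le CT_0e^{-L}\le C/T_0\le C\Delta.\tag{3}$$
For $j\le J$ we have $s_j^2\le\epsilon(t-\tau_j)\le(\Delta/h_j^\eta)^q$. For $j>J$, the numbers $h_j^\eta$ are below $\Delta$ and decay geometrically. Since $J\le CL$,
$$\sum_{j\ge0}s_j^{2/q}h_j^\eta\sqrt{j+1}=\widetilde O(\Delta).\tag{4}$$

**Lemma 2.** *Each of the two anchors has dimension $\widetilde O(T_0\Delta^2)$ for its own $\Delta$. In every adaptive non-anticipating environment, $M_t(Z_{\rm ad})\le\widetilde O(\Delta_{\rm ad})$ almost surely.*

*Proof.* The dimension is at most $CL^d\sum_{j\le J}h_j^{-d}(1+T_0/n_j)$. For $j\le J$,
$$h_j^{-d}\le\Delta^{-d/\eta},\qquad h_j^{-d}/n_j\le\epsilon\Delta^{-q}h_j^{q\eta-d}\le\epsilon\max\{\Delta^{-q},\Delta^{-d/\eta}\}.$$
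The first claim follows from $\Delta^{-d/\eta}\le T_0\Delta^2$, $\epsilon\Delta^{-q}\le\Delta^2$ and $T_0\epsilon\le2$.

Next, $M_t\le\mathbb E[\sup_{\mathcal X}(f_t-\bar f_t)\mid\mathcal H_{t-1}]$. For a fixed design, $\bar f_t$ is the best linear predictor of $f_t$ from the anchor and the data, and $P_t$ is another such predictor. So the conditional covariance of $f_t-\bar f_t$ is dominated by the prior covariance of $f_t-P_t$. The Sudakov–Fernique inequality gives $M_t\le\mathbb E\|f_t-P_t\|_\infty$.

The $j$th component of $f_t-\tilde f_t$ has the law of $s_jf_1^{(j)}$. By Lemma 4(b) and (3),
$$M_t\le C\sum_js_jh_j^\nu\sqrt{j+1}+C\Delta_{\rm ad}.$$
Now apply (4) with $q=2$. ∎

Theorem 1 combines the two lemmas.

**Theorem 1.** *In every adaptive non-anticipating environment, Algorithm 1 has $\operatorname{Reg}_T\le\widetilde O(T\Delta_{\rm ad})$.*

*Proof.* Fix an epoch and let $B_{\mathcal I}=\sum_{t\in\mathcal I}M_t(Z_{\rm ob})$. We sum the conditional regrets using Lemmas 1 and 2 and Cauchy–Schwarz.

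The rounds that use $Z_{\rm ob}$ contribute at most $\min\{B_{\mathcal I},T_0\Delta_{\rm ad}\}+\widetilde O(T_0\Delta_{\rm ob})$. The rounds that use $Z_{\rm ad}$ contribute $\widetilde O(T_0\Delta_{\rm ad})$, and they exist only if $B_{\mathcal I}>T_0\Delta_{\rm ad}$. Therefore, almost surely,
$$\sum_{t\in\mathcal I}\mathbb E[G_t(x_t)\mid\mathcal H_{t-1}]\le\widetilde O\big(T_0\Delta_{\rm ob}+\min\{B_{\mathcal I},T_0\Delta_{\rm ad}\}\big).\tag{5}$$
There are at most $2T/T_0$ epochs, and $\Delta_{\rm ob}\le\Delta_{\rm ad}$. ∎

The matching lower bound is proved in Appendix B.

**Proposition 1.** *There is an adaptive non-anticipating environment with $|\mathcal A_t|=2$ in which every policy has $\operatorname{Reg}_T\ge cT\Delta_{\rm ad}$.*

## 4. GP Bandits with an Oblivious Adversary

The proof of Lemma 2 charges scale $j$ its amplitude $s_jh_j^\nu$. Lemma 3 shows that a set fixed in advance is charged only $s_j^2h_j^{\bar\nu}$ on average, so the smaller anchor suffices.

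**Lemma 3.** *For every oblivious environment and every policy, $\mathbb EM_t(Z_{\rm ob})\le\widetilde O(\Delta_{\rm ob})$.*

*Proof.* Write $A=\mathcal A_t$, a deterministic set. Choose $\hat x\in A$ as a function of $P_t$ so that $P_t(\hat x)\ge\sup_AP_t-1/T_0$. Then $\hat x$ is a function of the anchor. It is also independent of the centered process $f_t-\tilde f_t$. Hence
$$\mathbb E\max_A\bar f_t\ge\mathbb E\bar f_t(\hat x)=\mathbb Ef_t(\hat x)=\mathbb E\tilde f_t(\hat x)\ge\mathbb E\max_A\tilde f_t-C/T_0,$$
where the last step uses (3). By (4) with $q=1$, it remains to show that
$$\mathbb E\max_Af_t-\mathbb E\max_A\tilde f_t\le C\sum_js_j^2h_j^{\bar\nu}\sqrt{j+1}.\tag{6}$$

Suppose first that $\nu\le2$, so $\bar\nu=\nu$. The process $\tilde f_t$ has the same law as $\sum_j\rho_jf_t^{(j)}$. The left side of (6) is thus at most $\sum_j(1-\rho_j)\mathbb E\|f_t^{(j)}\|_\infty$. Now use $1-\rho_j\le s_j^2$ and Lemma 4(b).

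Suppose next that $\nu>2$, so $\bar\nu=2\nu-2$. At displacement $z$, the increment variance of $f_t$ is $2(1-k(z))$. By Lemma 4(a) and (b), the increment variance of $\tilde f_t$ is smaller by
$$2\sum_js_j^2\big(k_j(0)-k_j(z)\big)\le\theta\cdot2(1-k(z)),\qquad\theta=C\sum_js_j^2h_j^{2\nu-2}.$$
The Sudakov–Fernique inequality gives $\mathbb E\max_A\tilde f_t\ge\sqrt{(1-\theta)_+}\,\mathbb E\max_Af_t$. Since $0\le\mathbb E\max_Af_t\le C$, this proves (6). ∎

**Remark 1 (Where obliviousness is used).** The proof compares the laws of two processes on the same deterministic set. An adaptive environment can correlate the set with the frozen model, for instance by offering two points with equal posterior means. Proposition 1 uses exactly this strategy.

**Theorem 2.** *In every oblivious environment, Algorithm 1 has $\operatorname{Reg}_T\le\widetilde O(T\Delta_{\rm ob})$.*

*Proof.* Lemma 3 gives $\mathbb EB_{\mathcal I}\le\widetilde O(T_0\Delta_{\rm ob})$. Take expectations in (5) and sum over epochs. ∎

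The matching lower bound is proved in Appendix C.

**Proposition 2.** *For every policy there is an oblivious environment in which $\operatorname{Reg}_T\ge\widetilde\Omega(T\Delta_{\rm ob})$.*

In particular, without drift the Matérn rate $T^{(\nu+d)/(2\nu+d)}$ is optimal for oblivious sets exactly when $\nu\le2$. For $\nu>2$ the optimal rate is $T^{(2\nu-2+d)/(4\nu-4+d)}$.

## 5. Conclusion

We determined the optimal Bayesian regret of GP bandits with changing decision sets, up to logarithmic factors, for Matérn and squared-exponential priors in every dimension $d\ge2$. The two settings differ in whether blockwise misspecification is paid for at first or second order.

Two questions remain. First, our lower bounds use pairs and circles. Restricted families of sets, such as slices of a context–action product or subsets of an interval, may admit smaller regret. Second, our results are statistical. Algorithm 1 evaluates expected maxima of Gaussian processes, and we have not studied its running time or the dependence of the constants on $d$.

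## Appendix A. Technical Lemmas

We use three standard inequalities for bounded separable centered Gaussian processes (Adler and Taylor 2007, Chapters 1–2). Let $\varrho_X(x,y)^2=\mathbb E(X(x)-X(y))^2$, and let $\mathcal N(v)$ be the covering number of the index set at $\varrho_X$-radius $v$.

- *Sudakov–Fernique:* if $\varrho_X\le\varrho_Y$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Dudley:* $\mathbb E\sup_{\varrho_X(x,y)\le u}|X(x)-X(y)|\le C\int_0^u\sqrt{\log\mathcal N(v)}\,dv$.
- *Borell–TIS:* if $\operatorname{Var}X\le s^2$ everywhere, then $\mathbb P(\sup X>\mathbb E\sup X+us)\le e^{-u^2/2}$.

For $\nu>1$, put $\beta=\min\{\nu,2\}$. Call a $C^1$ function $g$ *regular* if, on $\mathcal X$, we have $\|\nabla g\|\le L$ and
$$\|\nabla g(x)-\nabla g(y)\|\le Lu^{\beta-1}\quad\text{whenever }\|x-y\|\le u\text{ and }u\ge T_0^{-2/(\beta-1)}.$$

**Lemma 4 (Kernel facts).**

(a) *For $0<\|z\|\le\sqrt d$, we have $c\|z\|^2\le1-k(z)\le C\|z\|^{2\min\{\nu,1\}}\log(e+1/\|z\|)$.*

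(b) *We have $k_j(0)-k_j(z)\le Ch_j^{2\nu-2}\|z\|^2$ and $\mathbb E\|f_t^{(j)}\|_\infty\le Ch_j^\nu\sqrt{j+1}$.*

(c) *The piecewise Taylor polynomial of $f_t^{(j)}$ used in Section 3 has expected uniform error at most $Ch_j^{-d}e^{-L}$.*

(d) *If $\nu<\infty$, $\phi$ is smooth with compact support, and $h\le1$, then $\|\phi((\cdot-x)/h)\|_k^2\le C_\phi h^{-2\nu}$.*

(e) *If $\nu>1$ and $T_0$ is large, a draw from the prior is regular with probability at least $1-T_0^{-2}$.*

*Proof.* In the Matérn case, $U$ has density at most $Cu^{\nu-1}e^{-cu}$.

(a) The quantity $1-k(z)$ is within a constant factor of $\mathbb E\min\{1,\|z\|^2/U\}$. Integration gives both bounds.

(b) We have $k_j(0)=\mathbb P(\mathcal E_j)\le Ch_j^{2\nu}$, and $U\ge\ell^2h_j^2$ on $\mathcal E_j$. This gives the first bound. Dudley's inequality then gives the second.

(c) For a multi-index $\alpha$,
$$\operatorname{Var}\partial^\alpha f_t^{(j)}(x)\le(\ell h_j)^{-2|\alpha|}\prod_i(2\alpha_i-1)!!\le(\ell h_j)^{-2|\alpha|}2^{|\alpha|}\alpha!.$$
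So the Taylor series converges to the process in mean square. On one cube, its term of index $\alpha$ has expected supremum at most $(\sqrt2/\ell)^{|\alpha|}/\sqrt{\alpha!}$. The terms with $|\alpha|\ge L$ total at most $e^{-L}\sum_\alpha(e\sqrt2/\ell)^{|\alpha|}/\sqrt{\alpha!}\le Ce^{-L}$. Now sum over the cubes.

(d) The Matérn spectral density is of order $(1+\|\omega\|^2)^{-\nu-d/2}$. The squared norm is therefore at most $Ch^d\int|\hat\phi(\omega)|^2(1+\|\omega\|^2/h^2)^{\nu+d/2}d\omega\le C_\phi h^{-2\nu}$.

(e) At distance $u$, each partial derivative has increment variance at most
$$C\,\mathbb E\big[U^{-1}\min\{1,u^2/U\}\big]\le Cu^{2\beta-2}\log(e+1/u).$$
Thus the paths are $C^1$. For each admissible $u$, the Dudley and Borell–TIS inequalities bound the gradient's modulus of continuity by $CL^{3/4}u^{\beta-1}$, except with probability $Ce^{-L/2}$. They bound the gradient itself by $C\sqrt L$ with the same exception probability. A union bound over dyadic $u$ finishes the proof. ∎

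The next lemma is a Gaussian form of the van Trees inequality.

**Lemma 5 (Posterior variance).** *Let $\Lambda$ be a difference of two point evaluations or, if $\nu>1$, a directional derivative at a point. Let $\psi$ satisfy $\Lambda\psi=1$ and $\|\psi\|_k<\infty$. Both may depend on $\mathcal H_{t-1}$. Then $v=\operatorname{Var}(\Lambda f_t\mid\mathcal H_{t-1})$ satisfies*
$$\frac1v\le\|\psi\|_k^2+\sigma^{-2}\sum_{s<t}\rho^{2(t-s)}\psi(x_s)^2.\tag{7}$$
*If $\epsilon>0$, then for every integer $1\le n\le\min\{t-1,1/\epsilon\}$,*
$$\frac1v\le\frac{4\|\psi\|_k^2}{n\epsilon}+\sigma^{-2}\sum_{t-n\le s<t}\psi(x_s)^2.\tag{8}$$

*Proof.* The posterior covariance depends only on the design, so we may fix the design, $\Lambda$ and $\psi$. Let $\zeta_s$ be the Gaussian linear functional of $g_s$ with $\operatorname{Cov}(g_s(x),\zeta_s)=\psi(x)$ and variance $\|\psi\|_k^2$.

For $V=\sum_{s\le t}a_s\zeta_s$ we have $\operatorname{Cov}(f_s(x),V)=p_s\psi(x)$, where $p_1=a_1$ and $p_s=\rho p_{s-1}+\sqrt\epsilon\,a_s$. The variable
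$$V'=V-\sigma^{-2}\sum_{s<t}p_s\psi(x_s)\xi_s$$
is uncorrelated with $y_1,\dots,y_{t-1}$ and has covariance $p_t$ with $\Lambda f_t$. By Cauchy–Schwarz,
$$p_t^2/v\le\operatorname{Var}V'=\|\psi\|_k^2\sum_sa_s^2+\sigma^{-2}\sum_{s<t}p_s^2\psi(x_s)^2 .$$

For (7), take the weights with $f_t=\sum_sa_sg_s$. Then $\sum_sa_s^2=1$ and $p_s=\rho^{t-s}$. For (8), take $p_s=(1-(t-s)/n)_+$. Only $n$ weights are then nonzero, and each lies between $0$ and $(1/n+\epsilon)/\sqrt\epsilon\le2/(n\sqrt\epsilon)$. ∎

The *discounted count* of a region in round $t$ is the sum of $\rho^{2(t-s)}$ over the rounds $s<t$ with $x_s$ in that region. The discounted count of $\mathcal X$ is at most $T_0$.

Below, $\phi$ is a fixed smooth radial function with values in $[0,1]$, with $\phi(0)=1$ and support in the unit ball. All circles are parallel to the plane of the first two coordinates.

## Appendix B. Proof of Proposition 1

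On any circle with center $o$, the continuous function $x\mapsto\mu_t(x)-\mu_t(2o-x)$ changes sign under the antipodal map. So there are antipodal points $x,x'$ with $\mu_t(x)=\mu_t(x')$. If the environment offers this pair, either choice has conditional regret $\sqrt{v/(2\pi)}$, where $v$ is the posterior variance of $f_t(x)-f_t(x')$. We give two ways to choose the circle.

*Small circles ($\nu<\infty$).* Let $h=1/\lceil T_0^{1/(2\nu+d)}\rceil$ and cut $\mathcal X$ into cubes of side $h$. Some cube has discounted count at most $T_0h^d\le h^{-2\nu}$. Use the circle of radius $h/4$ around its center.

The function $\psi=\phi(8(\cdot-x)/h)$ is supported in this cube, equals one at $x$, and vanishes at $x'$. By (7) and Lemma 4(d), $v\ge ch^{2\nu}$. Every round therefore costs at least $cT_0^{-\nu/(2\nu+d)}$.

*A fixed circle (any $\nu$).* Use the circle of radius $1/4$ around the center of $\mathcal X$, and take $\psi=k(\cdot-x)/(1-k(x-x'))$. Both $\|\psi\|_k$ and $\|\psi\|_\infty$ are at most $C$. Hence (7) gives
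$$v\ge c/\min\{t,T_0\}.\tag{9}$$
This yields the term $T_0^{-1/2}$ needed for $\nu=\infty$. If $\epsilon>0$, let $n=\lfloor\epsilon^{-1/2}\rfloor$, and apply (9) for $t\le n$ and (8) for $t>n$. In both cases $v\ge c\sqrt\epsilon$, so every round costs at least $c\epsilon^{1/4}$.

The construction with the larger bound proves the proposition. ∎

## Appendix C. Proof of Proposition 2

It suffices to draw the sequence of sets at random, independently of everything else. Some realization then has at least the average regret.

### C.1. Pairs: $\nu\le1$, or bounded $T_0$

Suppose that $\mathcal A_t=\{x,x'\}$ is deterministic. Let $Y=f_t(x)-f_t(x')$ have prior variance $v_0$ and posterior law $N(\mu,v)$, where $v\ge\underline v$ for a deterministic $\underline v>0$. Put $z=|\mu|/\sqrt v$, and let $\zeta$ be standard normal with density $\varphi$. The conditional regret is at least
$$\sqrt v\,\mathbb E_\zeta(\zeta-z)_+\ge\sqrt v\,\varphi(z+2)\ge c\sqrt{\underline v}\,\varphi(z)^2 .$$
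The density of $Y$ at zero equals both $(2\pi v_0)^{-1/2}$ and $\mathbb E[\varphi(z)/\sqrt v]$. So $\mathbb E\varphi(z)\ge c\sqrt{\underline v/v_0}$, and Jensen's inequality gives
$$\mathbb EG_t(x_t)\ge c\,\underline v^{3/2}/v_0.\tag{10}$$

If $T_0$ is bounded by a constant, offer one fixed pair at distance $1/2$. Then (9) and (10) give $\operatorname{Reg}_T\ge cT$.

If $\nu\le1$, cycle through the cubes of Appendix B, and offer in each cube a fixed antipodal pair on its small circle. Visits to a cube are $h^{-d}$ rounds apart, so the current cube has discounted count at most $T_0h^d$. As before, we may take $\underline v=ch^{2\nu}$. Lemma 4(a) gives $v_0\le CLh^{2\nu}$. By (10), each round costs $\widetilde\Omega(h^\nu)$.

For every $\nu\le2$ we have $\nu/(2\nu+d)\le1/3$ and $\epsilon\le2/T_0$. Hence $\Delta_{\rm ob}\le CT_0^{-\nu/(2\nu+d)}$, and the case $\nu\le1$ is proved. From now on $\nu>1$ and $T_0$ is large, and $o(1)$ refers to $T_0\to\infty$.

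### C.2. Random circles: $1<\nu\le2$

Fix an integer $m\ge1$ and a number $h\in[1/T_0,1]$ with $1/h$ an integer. Put $r=h^{2-\beta}L^{-2}$. Cut $\mathcal X$ into cubes of side $h$, and cut time into blocks of $m$ rounds. For each block, draw an independent center $o$ uniformly from $[1/4,3/4]^d$. Offer the circle of radius $r$ around $o$ throughout the block.

Write $f_t'(x)$ for the derivative of $f_t$ along the circle with respect to arc length. Let $Y_t=f_t'(x_t)$ and $v_t=\operatorname{Var}(Y_t\mid\mathcal H_{t-1})$. Since $Y_t$ is conditionally Gaussian,
$$\mathbb P(|Y_t|\le a\mid\mathcal H_{t-1})\le a/\sqrt{v_t}.\tag{11}$$

**Lemma 6.** *Suppose that $r^{\beta-1}\le L^{-2}$, and fix $t$.*

(a) *If $f_t$ is regular, $1/T_0\le a\le h^{\beta-1}$, and $|Y_t|\ge a$, then $G_t(x_t)\ge\frac a2\big(a/(4L^3)\big)^{1/(\beta-1)}$.*

(b) *If a collection $\mathcal Q$ of cubes is determined by the actions before the current block, then*
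$$\mathbb P\Big(x_t\in\bigcup\mathcal Q,\ |Y_t|\le h^{\beta-1}\Big)\le Ch^d\,\mathbb E|\mathcal Q|+o(1).$$

*Proof.* (a) Move from $x_t$ along the circle by arc length $u\le h$, in the direction in which $f_t$ increases. The endpoint differs from the corresponding point on the tangent line by at most $u^2/(2r)$. By regularity, the gain is at least
$$au-Lu^2/(2r)-Lu^\beta\ge au-2L^3u^\beta .$$
Take $u=(a/(4L^3))^{1/(\beta-1)}$, which lies in $[T_0^{-2/(\beta-1)},h]$.

(b) Let $\nabla_2$ be the gradient in the first two coordinates. The vector $\nabla_2f_t(o)$ has a fixed nondegenerate Gaussian law. So, with probability $1-o(1)$, $f_t$ is regular and $\|\nabla_2f_t(o)\|\ge2/L$. On this event $\|\nabla_2f_t\|\ge1/L$ on the whole circle.

Put $\mathbf n=\nabla_2f_t/\|\nabla_2f_t\|$. If $|Y_t|\le h^{\beta-1}$, the tangential component of $\mathbf n(x_t)$ is at most $Lh^{\beta-1}$. Hence $o$ is within $2rLh^{\beta-1}\le h$ of one of the points $x_t\pm r\mathbf n(x_t)$.

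Among the points of one cube at which $\|\nabla_2f_t\|\ge1/L$, regularity shows that $r\mathbf n$ varies by at most $CrL^2h^{\beta-1}=Ch$. Each cube therefore confines $o$ to two balls of radius $Ch$, which depend only on the cube and on $f_t$. Finally, $o$ has bounded density and is independent of $(f_t,\mathcal Q)$. ∎

Let $\mathbf e$ be the unit tangent at $x_t$. We will apply Lemma 5 with
$$\psi(x)=\langle x-x_t,\mathbf e\rangle\,\phi((x-x_t)/h).\tag{12}$$
For $\nu<\infty$, Lemma 4(d) gives $\|\psi\|_k^2\le Ch^{2-2\nu}$. Also $|\psi(x)|\le\|x-x_t\|$, and $\psi$ vanishes beyond distance $h$ from $x_t$.

Now let $1<\nu\le2$. Take $m=1$ and $h=1/\lceil(LT_0)^{1/(2\nu+d)}\rceil$. The hypothesis of Lemma 6 holds with equality if $\nu=2$, and it holds for $\nu<2$ because $h$ is polynomially small.

Call a cube *heavy* if its $h$-neighborhood has discounted count above $h^{-2\nu}$. There are at most $CT_0h^{2\nu}\le Ch^{-d}/L$ heavy cubes. If the cube containing $x_t$ is not heavy, (7) and (12) give $v_t\ge ch^{2\nu-2}$.

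By Lemma 6(b) and (11), $\mathbb P(|Y_t|\le h^{\nu-1}/L)=o(1)$. Lemma 6(a) then gives $\mathbb EG_t(x_t)\ge\widetilde\Omega(h^\nu)=\widetilde\Omega(\Delta_{\rm ob})$ for every $t$.

### C.3. Repeated circles: $\nu>2$

Here $\beta=2$, so $r=L^{-2}$ for every $h$. Each circle is now offered for many rounds. Lemma 7 shows that a learner with low regret must keep its queries close together during these rounds, which prevents it from learning the slope.

**Lemma 7.** *Let $1/T_0\le b\le1$, $m\le T_0$ and $m\epsilon\le b^2$. For each block there are a random point $x^\circ$ on its circle and a random variable $W\ge1$ with $\mathbb EW\le CL$ such that, for all rounds $s$ of the block,*
$$\|x_s-x^\circ\|^2\le6W^2L^2\big(G_s(x_s)+b^2\big).\tag{13}$$

*Proof.* Condition on the circle $A$. Let $\tau$ be the first round of the block, and let $x^\circ$ maximize $f_\tau$ on $A$. Let $D(\lambda)$ be the diameter of $\{x\in A:G_\tau(x)\le\lambda\}$.

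For an independent prior draw $g$ and $\theta>0$, put
$$V=\max_A(f_\tau+\theta g)+\max_A(f_\tau-\theta g)-2\max_Af_\tau\ge0 .$$
Then $\mathbb EV=2(\sqrt{1+\theta^2}-1)\,\mathbb E\max_Af_\tau\le C\theta^2$.

If $D(\lambda)>u$, there are points $x,y$ at distance more than $u$, chosen from $f_\tau$ alone, with $V\ge\theta|g(x)-g(y)|-2\lambda$. By Lemma 4(a), $g(x)-g(y)$ has standard deviation at least $c_0u$. For $\theta=3\lambda/(c_0u)$, we get $V\ge\lambda$ with probability at least $0.3$ given $f_\tau$. Therefore
$$\mathbb P(D(\lambda)>u)\le C\lambda/u^2 .$$
Since $D(\lambda)\le1/2$, integration gives $\mathbb ED(\lambda)^2\le C\lambda\log(e/\lambda)$ for $\lambda\le1$.

Let $W=1+2\sum_\lambda D(\lambda)^2/\lambda$, where $\lambda$ ranges over the values $b^2,2b^2,4b^2,\dots$ that are at most one. Then $\mathbb EW\le CL$. Rounding $G_\tau(x)$ up to such a value shows that
$$\|x-x^\circ\|^2\le W(G_\tau(x)+b^2)\qquad\text{for all }x\in A.$$
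If $G_\tau(x)$ exceeds all these values, the inequality is trivial.

The difference $f_s-f_\tau$ is a prior draw multiplied by $\sqrt{2(1-\rho^{s-\tau})}\le2b$. By Lemma 4(e), all these differences are $2Lb$-Lipschitz, except with probability $1/T_0$. In that case, with $u=\|x_s-x^\circ\|$,
$$G_s(x_s)\ge f_s(x^\circ)-f_s(x_s)\ge\frac{u^2}W-b^2-2Lbu\ge\frac{u^2}{2W}-b^2-2WL^2b^2,$$
which gives (13). On the exceptional event, add $T_0$ to $W$. This makes (13) trivial and raises $\mathbb EW$ by at most one. ∎

*Parameters.* For $\nu<\infty$, put $h=1/\lceil(L^4T_0)^{1/(4\nu-4+d)}\rceil$ and $b_0=h^{\nu-1}$. For $\nu=\infty$, put $b_0=T_0^{-1/4}$. Let
$$b=\max\{b_0,\epsilon^{1/6}\},\qquad m=\lfloor b^{-4}\rfloor .$$
Then $b^2=\widetilde\Theta(\Delta_{\rm ob})$, the hypotheses of Lemma 7 hold, and $m\to\infty$. We may assume that $\operatorname{Reg}_T\le Tb^2/L$, since otherwise we are done.

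*Queries within a block.* Draw $t$ uniformly from $\{1,\dots,T\}$, independently of everything else, and let $\tau$ be the start of its block. By Markov's inequality, the following hold with probability $1-o(1)$: $G_t(x_t)\le b^2$, the total regret of the block is at most $mb^2$, and $W\le L^2$. On this event, (13) gives
$$\sum_{\tau\le s<t}\|x_s-x_t\|^2\le CL^6mb^2\le CL^6b^{-2}.\tag{14}$$

We claim that, with probability at least $1/2-o(1)$,
$$|Y_t|>b\quad\text{or}\quad v_t\ge cb^2L^{-6}.\tag{15}$$
Given the claim, (11) shows that $|Y_t|\ge bL^{-4}$ with probability at least $1/2-o(1)$. Lemma 6(a), applied with $h=1$, then gives $\operatorname{Reg}_T\ge cTb^2L^{-11}$, as required. We prove (15) in three cases.

*Case 1: $b=\epsilon^{1/6}$.* Since $m\le T$, we have $t-\tau\ge m/4$ with probability at least $1/2-o(1)$. On this event $(t-\tau)\epsilon\ge b^2/8$. Take
$$\psi=-\partial_{\mathbf e}k(\cdot-x_t)\big/\mathbb E[1/U].$$
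This function satisfies $\partial_{\mathbf e}\psi(x_t)=1$, $\|\psi\|_k\le C$ and $|\psi(x)|\le\|x-x_t\|$. Inequality (8) with $n=t-\tau$, together with (14), gives (15).

*Case 2: $b>\epsilon^{1/6}$ and $\nu=\infty$.* Here $T_0<\epsilon^{-2/3}$, so $T=T_0=m$ and there is only one block. Inequality (7) with the same $\psi$, together with (14), gives (15).

*Case 3: $b>\epsilon^{1/6}$ and $\nu<\infty$.* Here $b=h^{\nu-1}\le h$. Let $n=\lceil LT_0\rceil$, and let $\mathcal W$ be the set of rounds in $[\tau-n,\tau)$. Older rounds exist only if $T>T_0$, and their total discount weight is then at most $e^{-n\epsilon}/\epsilon\le T_0e^{-L}\le1$.

Call a cube *heavy* if more than $h^{-2\nu}$ rounds of $\mathcal W$ have their action within distance $h$ of it. Let $\mathcal Q$ be the collection of heavy cubes. We count them in two groups.

1. Suppose that one of these nearby actions has $G_s(x_s)\le h^2$. By (13), all such actions of one block lie on an arc of length at most $CWLh$. This arc is within distance $h$ of at most $CWL$ cubes. The window meets at most $n/m+1$ blocks, so this group has expected size at most $CL^2nb^4$.

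2. Otherwise, the nearby actions have total regret above $h^{2-2\nu}=b^{-2}$. Each action is near at most $C$ cubes, so this group has size at most $Cb^2\sum_{s\in\mathcal W}G_s(x_s)$. Each round belongs to $\mathcal W$ for at most $n+m$ values of $t$. The expected size is therefore at most $Cb^2(n+m)\operatorname{Reg}_T/T\le Cnb^4$.

It follows that
$$h^d\,\mathbb E|\mathcal Q|\le CL^3T_0h^{4\nu-4+d}\le C/L .$$
Apply Lemma 6(b) for each $t$ and average. With probability $1-o(1)$, either $|Y_t|>h\ge b$ or the cube containing $x_t$ is not heavy. In the second case, (7), (12) and (14) give
$$1/v_t\le Ch^{2-2\nu}+Ch^2(h^{-2\nu}+1)+CL^6b^{-2}\le CL^6b^{-2}.$$
This proves (15) and completes the proof of Proposition 2. ∎
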